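# The Likelihood Ratio Test of $M_0$ Regimes against Any Larger Number in Markov Regime Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasahara and Shimotsu (2018) state the asymptotic distribution of the likelihood ratio statistic for $M_0$ against $M_0+1$ regimes in Markov regime switching models. We derive the distribution for $M_0$ against any $M>M_0$, under the null hypothesis and under local alternatives, for non-normal and normal densities. For $M=M_0+1$ we parameterize the limit explicitly. When $M_0\ge2$, it contains directions generated by the probabilities of entering and leaving the split regime. The earlier formula omits these directions, and we show that it is incorrect. We also prove that the parametric bootstrap is valid for all but finitely many values of the lower bound on the transition probabilities. There are no exceptional values when $M=M_0+1$ or $M_0=1$.

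**Key words:** Boolean cumulants; likelihood ratio test; Markov regime switching model; parametric bootstrap; weak lumpability.

## 1 Introduction

Since Hamilton (1989), Markov regime switching models have been a standard description of time series whose behavior changes between episodes. Every application must choose the number of regimes. The likelihood ratio statistic is a natural tool, but its distribution is nonstandard. Under the null hypothesis some parameters are unidentified and the information matrix is singular. Normal densities add a further singularity.

Most of the literature concerns one regime against two; see Hansen (1992), Cho and White (2007), Carrasco et al. (2014), and Qu and Zhuo (2021). The closest work is Kasahara and Shimotsu (2018) [KS hereafter]. They state limits for $M_0$ against $M_0+1$ regimes, and they treat local alternatives and the bootstrap for $M_0=1$. Rodriguez-Rondon and Dufour (2026) test $M_0$ against any larger number by Monte Carlo methods that bypass the limit distribution. Gassiat and Rousseau (2014) and Pham et al. (2026) give convergence rates for overfitted hidden Markov models. We know of no published limit distribution for alternatives that add two or more regimes, and of no published proof of bootstrap validity for $M_0\ge2$.

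For independent data, Dacunha-Castelle and Gassiat (1999) and Liu and Shao (2003) study likelihood ratios under loss of identifiability. Drton (2009) and Watanabe (2009) use algebraic geometry for singular models.

Our approach replaces the parameter by an array of cumulants of the hidden process. These are conditional versions of the Boolean cumulants of Speicher and Woroudi (1997), and they resemble the memory kernel of the Mori–Zwanzig projection method. We show that finitely many of them control all the others, and that the log-likelihood is asymptotically quadratic in them for every $M$. The score is built as in Douc et al. (2004) and KS.

This gives three results.

1. For every $M>M_0\ge1$, the statistic converges under the null hypothesis and under local alternatives. The limit is determined by the tangent cone of the cumulant arrays.
2. For $M=M_0+1$ and $M_0\ge2$, we compute this cone. The result replaces Propositions 14–16 of KS. It also shows that the test can detect two regimes whose parameters differ by order $n^{-1/2}$.
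3. The parametric bootstrap has asymptotically correct null rejection probability for every $M>M_0$, apart from finitely many choices of the lower bound on the transition probabilities.

Like KS, we bound the transition probabilities away from zero, since otherwise the statistic can diverge (Gassiat and Keribin, 2000). We also impose identification and information conditions, which we verify in examples. Our moment condition differs from theirs: we ask for all moments of the log-density derivatives, but for no moment of a density ratio.

Section 2 gives the assumptions, Section 3 introduces the cumulants, and Section 4 expands the likelihood. Sections 5 and 6 give the null distribution. Sections 7 and 8 treat local alternatives and the bootstrap. Section 9 contains examples, and Section 10 contains the proofs.

## 2 Notation and assumptions

Write $[M]=\{1,\dots,M\}$, and let $\mathbf 1$ be a vector of ones. Constants $C$ may depend on the true model, on $M$ and on the bound $\epsilon$ below. They do not depend on $n$ or on the fitted parameter.

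An $M$-regime model has a hidden chain $X_k$ on $[M]$ with transition matrix $Q$ and stationary row vector $\pi$. Given $X_k=i$, a vector of lags $\overline Y_{k-1}$ and a covariate $W_k$, the observation $Y_k$ has density $f(\cdot\mid\overline Y_{k-1},W_k;\tau_i)$. Here $\tau_i=(\gamma,\theta_i)$ lies in a compact set $\Theta_\gamma\times\Theta_\theta$, the parameter $\gamma$ is common to all regimes, and $\theta_i\in\mathbb R^q$. Let $\Theta_M$ be the set of $\vartheta=(Q,\gamma,\theta_1,\dots,\theta_M)$ for which every entry of $Q$ is at least $\epsilon$.

Put $f_k(\tau)=f(Y_k\mid\overline Y_{k-1},W_k;\tau)$ and $F_k=\operatorname{diag}(f_k(\tau_i))$. Fix $M>M_0$ and define
$$
\ell_n(\vartheta)=\log(\pi QF_1\cdots QF_n\mathbf 1),\qquad LR_n=2\Big\{\max_{\Theta_M}\ell_n-\max_{\Theta_{M_0}}\ell_n\Big\}.\tag{1}
$$
For any probability vector $\xi$, the entries of $\xi Q$ lie in $[\epsilon,1]$. Hence
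$$
|\log(\xi QF_1\cdots QF_n\mathbf 1)-\ell_n(\vartheta)|\le\log(1/\epsilon).\tag{2}
$$

The true parameter $\vartheta^*$ has $M_0$ regimes, transition matrix $P^*$, stationary vector $\pi^*$ and regime parameters $\tau^*_a$. We write $A_k$ for the true regime, and $\Lambda_n(\vartheta)=\ell_n(\vartheta)-\ell_n(\vartheta^*)$.

**Assumption 1.** (a) Under $\mathbb P$, the process $(A_k,Y_k,W_k)_{k\in\mathbb Z}$ is stationary and ergodic. Given $(A_t,Y_t)_{t<k}$ and all the $W_t$, the pair $(A_k,Y_k)$ has density $P^*_{A_{k-1}a}f(y\mid\overline Y_{k-1},W_k;\tau_a^*)$. (b) The $\tau_a^*$ are distinct interior points. (c) $0<\epsilon<\bar\epsilon:=\min_{a,b}P^*_{ab}/(M-M_0+1)$.

Part (c) leaves room to split any true regime.

In the *normal case*, $f$ is the $N(\mu+\varpi,\sigma^2)$ density. The intercept $\mu$ is a coordinate of $\theta$. The variance $\sigma^2$ is a coordinate of $\theta$ (heteroscedastic) or of $\gamma$ (homoscedastic). The function $\varpi$ depends on the conditioning variables and the remaining coordinates. Any other model is called *non-normal*.

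For a displacement $\delta$ of $\tau$, define a polynomial in $z$ by
$$
L_\delta(z)=z'\delta\quad\text{(non-normal)},\qquad L_\delta(z)=z'\delta_{-\sigma}+\tfrac12\delta_\sigma z_\mu^2\quad\text{(normal)}.
$$
Here $\delta_\sigma$ is the variance coordinate and $\delta_{-\sigma}$ collects the others. Define $p_j$, for multi-indices $j$, by $\exp L_\delta(z)=\sum_jp_j(\delta)z^j$. Normal densities satisfy $\partial_{\sigma^2}f=\frac12\partial_\mu^2f$, so in both cases the Taylor series of $f$ is $\sum_jp_j(\delta)\partial^jf$.

Set $\langle\delta\rangle=|\delta|$ in the non-normal case and $\langle\delta\rangle=|\delta_{-\sigma}|+|\delta_\sigma|^{1/2}$ in the normal case. The polynomial $p_j$ is homogeneous of degree $|j|$ when $\delta_\sigma$ is given degree two.

In the non-normal case, let $d=2$. In the normal case, consider the polynomials $\sum_{i\le M}\alpha_ip_j(\delta_i)$, $j\ne0$, in the variables $(\alpha_i,\delta_i)$. By Hilbert's basis theorem, we can choose $d\ge2$ so that those with $|j|\le d$ generate the same ideal as the whole family. In both cases, put $J=2d$.

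**Assumption 2.** (a) $f$ is positive and continuous in $\tau$, and $\mathbb E\sup_\tau|\log f_1(\tau)|<\infty$. (b) $f$ is $J+1$ times continuously differentiable on a neighborhood $\mathcal U$ of the $\tau_a^*$, and
$$H_k:=1+\max_{1\le r\le J+1}\sup_{\tau\in\mathcal U}|\nabla^r\log f_k(\tau)|$$
has moments of all orders. (c) For $1\le|j|\le J$, the derivative $\partial^jf(y\mid\cdot\,;\tau_a^*)$ integrates to zero in $y$.

Let $\mathcal F_k$ be generated by $(Y_t)_{t\le k}$ and all the $W_t$. Let $\mathbb P_\vartheta$ agree with $\mathbb P$ on $\mathcal F_0$, draw $X_0\sim\pi$ independently, and then follow the model $\vartheta$. Put $\mathbb P^\circ=\mathbb P_{\vartheta^*}$, whose regimes we again call $A_k$.

The density of $\mathbb P_\vartheta$ with respect to $\mathbb P^\circ$ on $\mathcal F_n$ is $e^{\Lambda_n(\vartheta)}$. By (2), $\epsilon\le d\mathbb P/d\mathbb P^\circ\le1/\epsilon$ on $\mathcal F_\infty$. Moment bounds and $o_p$ statements therefore pass between $\mathbb P$ and $\mathbb P^\circ$.

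Call $\vartheta$ *null* if its stationary process $(\tau_{X_k})$ has the law of $(\tau^*_{A_k})$.

**Assumption 3.** If $\vartheta\in\Theta_M\cup\Theta_{M_0}$ is not null, then $\mathbb P_\vartheta$ and $\mathbb P^\circ$ are mutually singular on $\mathcal F_\infty$.

## 3 Non-identifiability under the null hypothesis

A *labeling* is a surjection $c:[M]\to[M_0]$. A parameter is null exactly when, for some labeling, $\tau_i=\tau^*_{c(i)}$ and the stationary process $c(X_k)$ is Markov with matrix $P^*$. The second condition is weak lumpability (Kemeny and Snell, 1960). We introduce functions of the parameter that vanish on the whole null set.

Given $(\vartheta,c)$, define
$$
\delta_i=\tau_i-\tau^*_{c(i)},\qquad D_{aj}=\operatorname{diag}\big(\mathbb I\{c(i)=a\}p_j(\delta_i)\big),\qquad D_a=D_{a0},
$$
$$
\bar\pi_a=\pi D_a\mathbf 1,\qquad V_a=\pi D_a/\bar\pi_a,\qquad \Pi=I-\sum_aD_a\mathbf 1V_a.
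$$
The matrix $\Pi$ centers a function of $X_k$ at its conditional mean given $c(X_k)$. It commutes with each $D_a$.

A *word* of length $|w|=l\ge1$ is a sequence $w=(a_0;a_1j_1,\dots,a_lj_l)$ with $a_k\in[M_0]$ and $\sum_k|j_k|\le J$. Put $P_w^*=\prod_kP^*_{a_{k-1}a_k}$ and
$$
\mathsf b_w=V_{a_0}QD_{a_1j_1}\,\Pi QD_{a_2j_2}\cdots\Pi QD_{a_lj_l}\mathbf 1,\qquad K_w=\frac{\mathsf b_w}{P^*_w}-\mathbb I\{l=1,\ j_1=0\}.\tag{3}
$$
We call the array $K=K(\vartheta,c)$ the *kernel* of $(\vartheta,c)$.

Deleting the matrices $\Pi$ from $\mathsf b_w$ gives the moment
$$\mathsf m_w=\mathbb E_\vartheta\Big[\prod_{k=1}^l\mathbb I\{c(X_k)=a_k\}p_{j_k}(\delta_{X_k})\ \Big|\ c(X_0)=a_0\Big].$$
Inserting $I=\Pi+\sum_aD_a\mathbf 1V_a$ between the factors yields
$$
\mathsf m_w=\sum\mathsf b_{w_1}\cdots\mathsf b_{w_r}.\tag{4}
$$
The sum runs over all ways of cutting $w$ into consecutive words, each starting at the last regime of its predecessor.

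Thus the $\mathsf b_w$ are polynomials in the moments, and $K$ depends only on the law of $(c(X_k),\tau_{X_k})$. By (4) and Lemma 1 below, $\vartheta$ is null if and only if $K(\vartheta,c)=0$ for some $c$.

Let $\mathcal C_\epsilon$ be the cone of all coordinatewise limits of $K(\vartheta_n,c_n)/t_n$ with $\vartheta_n\in\Theta_M$ and $t_n\downarrow0$. Although kernels are infinite arrays, this cone is finite-dimensional in the following sense.

**Proposition 1.** *Under Assumption 1, there are an integer $N\ge1$ not depending on $\epsilon$, and constants $\rho\in(0,1)$ and $\eta_0>0$, with the following properties. Write $\kappa=(K_w)_{|w|\le N}$ and $\|K\|=\sup_w\rho^{-|w|}|K_w|$.*

*(a) For all kernels $K,K'$ with $|\kappa|,|\kappa'|\le\eta_0$ and all $x,x'\ge0$,*
$$\|xK-x'K'\|\le C|x\kappa-x'\kappa'|.\tag{5}$$

*(b) The limits defining $\mathcal C_\epsilon$ hold in norm, and each element is attained along any prescribed sequence $t_n\downarrow0$. The map $K\mapsto\kappa$ is bi-Lipschitz from $\mathcal C_\epsilon$ onto a closed semialgebraic cone.*

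An $M_0$-regime model near $\vartheta^*$ can be written in $\Theta_M$ by splitting regimes into equiprobable copies. This changes neither its likelihood nor its kernel. Hence $\mathcal C_\epsilon$ contains the linear space $\mathcal T$ of derivatives of $M_0$-regime kernels at $\vartheta^*$. The derivative in the direction $(\dot P,\dot\tau)$ vanishes on words of length at least two and satisfies
$$K_{(a;b0)}=\dot P_{ab}/P^*_{ab},\qquad\sum_{j\ne0}K_{(a;bj)}z^j=L_{\dot\tau_b}(z).$$

## 4 Quadratic expansion of the log-likelihood

Let $\mathbb K_l$ be the linear span of the length-$l$ parts of all kernels. Let $\mathbb K$ be the space of arrays with $\|K\|<\infty$ whose length-$l$ part lies in $\mathbb K_l$ for every $l$. Put $h_k(a,j)=\partial^jf_k(\tau_a^*)/f_k(\tau_a^*)$. For $K\in\mathbb K$, define
$$
\begin{aligned}
\zeta_{t,k}(K)&=\sum_{j_t,\dots,j_k}K_{(A_{t-1};A_tj_t,\dots,A_kj_k)}\prod_{r=t}^kh_r(A_r,j_r),\qquad t\le k,\\
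s_k(K)&=\sum_{t\le r\le k}\big\{\mathbb E[\zeta_{t,r}(K)\mid\mathcal F_k]-\mathbb E[\zeta_{t,r}(K)\mid\mathcal F_{k-1}]\big\}.
\end{aligned}\tag{6}
$$
The generalized score $s_k(K)$ is linear in $K$ and is a stationary martingale difference sequence. Lemma 4 shows that the series converges. Write $\mathcal I(K,K')=\mathbb E[s_0(K)s_0(K')]$ and $\mathcal I(K)=\mathcal I(K,K)$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and put $\nu=1/(3d)$. After decreasing $\eta_0$ if necessary, for all $n\ge1$ and $0<\eta\le\eta_0$,*
$$
\mathbb E\sup_{(\vartheta,c):\,|\kappa|\le\eta}\Big|\Lambda_n(\vartheta)-\sum_{k=1}^n\big\{s_k(K)-\tfrac12s_k(K)^2\big\}\Big|\le C(n\eta^{2+\nu}+\eta^\nu),
$$
*where $K=K(\vartheta,c)$.*

## 5 Testing $M_0$ regimes against $M$ regimes

The next assumption plays the role of the nonsingular information conditions in KS.

**Assumption 4.** $\mathcal I(K)>0$ for every nonzero $K\in\mathcal C_\epsilon$.

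Let $G$ be the centered Gaussian process on $\mathbb K$ with covariance $\mathcal I$.

**Proposition 3.** *Under Assumptions 1–4, for any $M>M_0\ge1$,*
$$
LR_n\xrightarrow{d}LR_\infty:=\sup_{K\in\mathcal C_\epsilon}\{2G(K)-\mathcal I(K)\}-\sup_{K\in\mathcal T}\{2G(K)-\mathcal I(K)\}<\infty.\tag{7}
$$
*For a suitable labeling, the kernel of the $M$-regime maximum likelihood estimator is $O_p(n^{-1/2})$.*

Call $\epsilon$ *regular* if $\mathcal C_\epsilon+\mathcal T=\mathcal C_\epsilon$. This property needs proof because null parameters can lie on the boundary of $\Theta_M$.

**Proposition 4.** *Under Assumption 1, $\mathcal C_\epsilon\ne\mathcal T$. All but finitely many $\epsilon\in(0,\bar\epsilon)$ are regular. All of them are regular if $M_0=1$ or $M=M_0+1$.*

Let $\tilde s(K)$ be the residual from the $L^2$ projection of $s_0(K)$ on $s_0(\mathcal T)$. Define $\tilde{\mathcal I}$ and $\tilde G$ from $\tilde s$ in the same way as $\mathcal I$ and $G$. For regular $\epsilon$, maximizing first over $K+\mathcal T$ gives
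$$
LR_\infty=\sup_{K\in\mathcal C_\epsilon}\{2\tilde G(K)-\tilde{\mathcal I}(K)\}.\tag{8}
$$

**Remark 1.** For $M\ge M_0+2$, the cone is determined by the rational functions (3), but we do not give a closed-form parameterization of it. We also do not know whether irregular values of $\epsilon$ occur.

## 6 Testing $M_0$ regimes against $M_0+1$ regimes for $M_0\ge2$

Here a labeling splits one regime $m$ into two copies, with conditional stationary probabilities $\alpha$ and $1-\alpha$. Let $e_i$ equal $\sqrt{(1-\alpha)/\alpha}$ on the first copy, $-\sqrt{\alpha/(1-\alpha)}$ on the second, and zero elsewhere. Then $\Pi_{ii'}=e_ie_{i'}V_{mi'}$.

Put $P_{ab}=V_aQD_b\mathbf 1$. Decomposing $Q$ by $\Pi$ and $I-\Pi$ on both sides gives
$$
Q_{ii'}=V_{bi'}\{P_{ab}+P^*_{ab}(u_ae_{i'}+e_iv_b+\varrho e_ie_{i'})\},\qquad a=c(i),\quad b=c(i'),\tag{9}
$$
where
$$
\sum_a\bar\pi_aP^*_{am}u_a=0,\qquad\sum_bP^*_{mb}v_b=0.\tag{10}
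$$
Conversely, let $P$ be stochastic with stationary vector $\bar\pi$. Then (9)–(10) define a matrix with unit row sums and invariant vector $\sum_a\bar\pi_aV_a$.

The vector $u$ describes how the copy entered depends on the previous regime. The vector $v$ describes how the next regime depends on the copy left. We also write $\delta_i=\bar\delta_{c(i)}+e_i\lambda$, with $\lambda\in\mathbb R^q$ acting on the $\theta$ coordinates.

### 6.1 Non-normal and homoscedastic normal distributions

Let $I_k=\mathbb I\{A_k=m\}$, $S_k=\nabla_\theta f_k/f_k$ and $\Sigma_k=\nabla_{\theta\theta'}f_k/f_k$, with derivatives evaluated at $\tau_m^*$. An array is the list of coefficients of its weights $\zeta_{t,k}$ in (6), so we may specify it by writing down those weights. In the normal case, $\partial_{\sigma^2}$ is read as $\frac12\partial_\mu^2$.

Define $K^m(\varrho,u,v,\lambda)$ by
$$
\begin{aligned}
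\zeta_{k,k}&=I_k\big(u_{A_{k-1}}\lambda'S_k+\tfrac12\lambda'\Sigma_k\lambda\big),\\
\zeta_{t,k}&=\varrho^{k-t-1}I_t\cdots I_{k-1}\,(u_{A_{t-1}}+\lambda'S_t)(v_{A_k}+\varrho I_k\lambda'S_k),\qquad t<k.
\end{aligned}\tag{11}
$$
Let $\mathcal Q_m$ be the set of these arrays with $|\varrho|\le1-2\epsilon/P^*_{mm}$, $\lambda\in\mathbb R^q$, and $(u,v)$ satisfying (10) with $\bar\pi=\pi^*$.

**Proposition 5.** *Suppose $M_0\ge2$, $M=M_0+1$, and the density is non-normal or homoscedastic normal. Under Assumption 1, $\mathcal C_\epsilon=\bigcup_m\operatorname{cl}(\mathcal T+\mathcal Q_m)$. Under Assumptions 1–4,*
$$LR_n\xrightarrow{d}\max_{m\le M_0}\ \sup_{K\in\mathcal Q_m}\{2\tilde G(K)-\tilde{\mathcal I}(K)\}.$$

No third or fourth derivatives appear in the homoscedastic case, because an unsplit regime identifies the common variance.

### 6.2 Heteroscedastic normal distribution

Write $\theta=(\mu,\beta,\sigma^2)$, where $\beta$ may be absent, and let $S_{\mu k}$ be the $\mu$ coordinate of $S_k$. Let $\mathcal H_m$ consist of the arrays whose only nonzero weights are
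$$
\begin{aligned}
\zeta_{k,k}&=I_k\big\{u_{A_{k-1}}S_{\mu k}+(x_1\partial_\mu^3f_k-x_2\partial_\mu^4f_k+x_3'\nabla_\beta\partial_\mu f_k)/f_k\big\},\\
\zeta_{k-1,k}&=I_{k-1}S_{\mu,k-1}(v_{A_k}+x_4I_kS_{\mu k}).
\end{aligned}\tag{12}
$$
Here $(u,v)$ are as in $\mathcal Q_m$, $x_2\ge0$, and $x_1,x_3,x_4$ are free. This set is a half-space of dimension $2M_0-1+q$.

**Proposition 6.** *Suppose $M_0\ge2$, $M=M_0+1$, and the density is heteroscedastic normal. Under Assumption 1, $\mathcal C_\epsilon=\bigcup_m\{\operatorname{cl}(\mathcal T+\mathcal Q_m)\cup(\mathcal T+\mathcal H_m)\}$. Under Assumptions 1–4,*
$$LR_n\xrightarrow{d}\max_{m\le M_0}\ \sup_{K\in\mathcal Q_m\cup\mathcal H_m}\{2\tilde G(K)-\tilde{\mathcal I}(K)\}.$$

### 6.3 Comparison with the earlier formula

If $M_0=1$, then (10) forces $u=v=0$, and (11)–(12) reduce to the cones in Propositions 8 and 10 of KS.

For $M_0\ge2$, Section 7 of KS takes the data to be uninformative about which of two identical copies is occupied. This makes the first derivative in $\lambda$ vanish. The step fails when $u$ or $v$ is nonzero: the copy is then correlated with the neighboring regimes, about which the data are informative.

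**Corollary 1.** *Under Assumptions 1–4 with $M_0\ge2$ and $M=M_0+1$,*
$$\Pr(LR_\infty>x)\ge\Pr(\chi^2_{M_0-1+q}>x).$$
*In the heteroscedastic normal case, also $\Pr(LR_\infty>x)\ge\frac12\Pr(\chi^2_{2M_0-1+q}>x)$.*

**Remark 2.** These bounds contradict the limits in KS. We use the following fact (van der Vaart and Wellner, 1996, Proposition A.2.7). If a centered unit-variance Gaussian process has $L^2$ covering numbers $O(\varepsilon^{-r})$, its supremum exceeds $y$ with probability $O(y^{r-1}e^{-y^2/2})$.

Under the nonsingularity assumption of KS, the limit in their Proposition 14 is the squared positive part of such a supremum. The process is indexed by $m$, a unit vector in $\mathbb R^q$, and $\varrho$ in a compact subset of $(-1,1)$, and it is Lipschitz in $L^2$. Thus $r=q$, and the tail is $O(x^{(q-1)/2}e^{-x/2})$. This contradicts Corollary 1 when $M_0\ge3$.

In their Proposition 15 with $\theta=(\mu,\sigma^2)$, the cones lie in $\mathbb R^3$. Hence $r\le3$, and the tail is $O(xe^{-x/2})$. This contradicts Corollary 1 for every $M_0\ge2$.

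KS use a fixed initial distribution. By (2), this changes $LR_n$ by at most $4\log(1/\epsilon)$, which does not affect either contradiction.

## 7 Distribution under local alternatives

**Proposition 7.** *Suppose Assumptions 1–4 hold, $\vartheta_n\in\Theta_M$, and $\sqrt nK(\vartheta_n,c_n)\to K_1$. Then $\mathbb P_{\vartheta_n}$ and $\mathbb P^\circ$ are mutually contiguous on $\mathcal F_n$. Under $\mathbb P_{\vartheta_n}$, the statistic $LR_n$ converges in distribution to (7) with $G(K)$ replaced by $G(K)+\mathcal I(K,K_1)$.*

For $M_0=1$, KS exhibit local alternatives in which the regimes are separated by $n^{-1/4}$ or $n^{-1/8}$. For $M_0\ge2$, smaller separations are detectable.

To see this, take in (9) a small fixed $u\ne0$, together with $\alpha=\frac12$, $P=P^*$, $v=0$ and $\varrho=0$. Let $\bar\delta=0$ and $\lambda=\bar\lambda/\sqrt n$ with $\bar\lambda\ne0$. Then $K_1$ has the single weight $\zeta_{k,k}=I_ku_{A_{k-1}}\bar\lambda'S_k$, so $K_1\notin\mathcal T$. The limit is at least $2\tilde G(K_1)+\tilde{\mathcal I}(K_1)$, and the limiting power tends to one as $|\bar\lambda|\to\infty$.

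## 8 Parametric bootstrap

Let $\hat\vartheta_0$ be the $M_0$-regime maximum likelihood estimator. Generate a sample from $\hat\vartheta_0$, keeping the observed $\overline Y_0$ and $W_1,\dots,W_n$, and drawing the initial regime from the estimated stationary distribution. Let $F_n^*$ be the conditional distribution function of the statistic computed from this sample. Let $F_\infty$ be the distribution function of $LR_\infty$.

**Proposition 8.** *Suppose Assumptions 1–4 hold and $\epsilon$ is regular. For every $x_0>0$,*
$$\sup_{x\ge x_0}|F_n^*(x)-F_\infty(x)|\xrightarrow{p}0$$
*under $\mathbb P$ and under the alternatives of Proposition 7. For any level $\alpha\in(0,\frac12)$, the test that rejects when $1-F_n^*(LR_n)\le\alpha$ has null rejection probability tending to $\alpha$.*

Invariance of the limiting cone under the null tangent space is a known reason for bootstrap validity; see Tuvaandorj (2026). Our contribution is to establish that invariance for regime switching models. The conclusion is pointwise in $\vartheta^*$.

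## 9 Examples

**Proposition 9.** *Suppose there are no covariates and Assumptions 1 and 2 hold. Then Assumptions 3 and 4 hold in each of the following cases.*

*(a) There are no lags, and $M>M_0$ is arbitrary. The densities $f(\cdot\,;\tau)$ are linearly independent, and so are the functions $\partial^jf(\cdot\,;\tau_a^*)$ with $a\le M_0$ and $|j|\le d$.*

*(b) The model is $Y_k=\mu_{X_k}+\gamma_1Y_{k-1}+\sigma_{X_k}\varepsilon_k$, with standard normal errors and common or switching variance. The coefficient $\gamma_1$ ranges over a compact subset of $(-1,1)$, $\gamma_1^*\ne0$, and $M<2M_0$.*

Part (a) covers Poisson, exponential, homoscedastic normal and heteroscedastic normal hidden Markov models of all orders. Part (b) covers the two simulation models of KS when $M_0\ge2$. Assumption 2 holds in all these examples.

We do not verify Assumption 4 for autoregressions with $M\ge2M_0$, and it can fail there. For $M_0=1$, the switching-intercept score at $\varrho=\gamma_1^*$ is a linear combination of the null scores.

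## 10 Appendix

### 10.1 Proofs of the propositions and the corollary

**Proof of Proposition 1.** We use Cartan's division theorem with bounds (Gunning and Rossi, 1965, Theorem II.D.2). Let $g_1,\dots,g_r$ be holomorphic on a neighborhood $U$ of a point. Then there are a smaller neighborhood $U'$ and a constant $C$ with the following property. Every bounded holomorphic $g$ on $U$ whose germ lies in the ideal of the $g_i$ equals $\sum_i\phi_ig_i$ on $U'$, with $|\phi_i|\le C\sup_U|g|$.

Fix two labelings. Regard (3) as a polynomial in $y=(Q,V,\delta)$, treating the entries of $V_a$ on $c^{-1}(a)$ as free variables. Put
$$g_w=xK_w(y)-x'K_w(y').$$
By Hilbert's basis theorem, for some $N$ the $g_w$ with $|w|\le N$ generate the same ideal as all the $g_w$. One $N$ serves all pairs of labelings, and it does not involve $\epsilon$.

Consider the compact set on which $x,x'\in[0,1]$ and $y,y'$ come from pairs $(\vartheta,c)$ with zero kernel. A word has at most $J$ nonzero multi-indices. The product (3), divided by $P_w^*$, therefore consists of boundedly many bounded factors and at most $J+1$ runs to which Lemma 2 applies. Hence $|g_w|\le C\rho^{|w|}$ on a complex neighborhood of this set.

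Cartan's theorem and a finite cover give
$$|g_w|\le C\rho^{|w|}\max_{|w'|\le N}|g_{w'}|$$
on a smaller neighborhood. Since $\kappa=0$ implies $K=0$, compactness shows that pairs with small $\kappa$ and $\kappa'$ lie in that neighborhood. Homogeneity in $(x,x')$ now gives (5).

By Lemma 1, small $\kappa$ forces small $\delta$. Also, $V$ is rational in $Q$. The set of attainable $\kappa$ thus agrees near zero with a semialgebraic set. Its tangent cone at zero is closed and semialgebraic, and every tangent vector is attained along every sequence $t_n\downarrow0$ (Drton, 2009, Section 3.2 and Lemma 3.3).

By (5), convergence of $\kappa_n/t_n$ makes $K_n/t_n$ Cauchy in norm. Inequality (5) also passes to limits. This proves (b). ∎

**Proof of Proposition 2.** Write $\mathcal E_n(\eta)$ for the supremum in the statement. We use the notation of Lemmas 3–5. Steps 1–3 assume $n\le\eta^{-3}$.

*Step 1: an exact representation.* For a path $a_0,\dots,a_n$, put $\mathcal D_k=D_{a_k}F_k/f_k(\tau^*_{a_k})$ and
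$$
\zeta'_{t,k}=\frac{V_{a_{t-1}}Q\mathcal D_t\,\Pi Q\mathcal D_{t+1}\cdots\Pi Q\mathcal D_k\mathbf 1}{\prod_{r=t}^kP^*_{a_{r-1}a_r}}-\mathbb I\{t=k\}.
$$
Cut as in (4) and sort the terms by their last cut. This shows that the positive numbers
$$Z_k=V_{a_0}Q\mathcal D_1\cdots Q\mathcal D_k\mathbf 1\Big/\prod_{r=1}^kP^*_{a_{r-1}a_r}$$
solve recursion (21) below with weights $\zeta'$. Summing over paths gives
$$e^{\Lambda_n(\vartheta)}=\mathbb E^\circ\big[(\bar\pi_{A_0}/\pi^*_{A_0})Z_n\mid\mathcal F_n\big].$$
By Lemma 1, $\Lambda_n(\vartheta)=\log R_n(\zeta')+O(\eta)$.

*Step 2: truncation.* Let $B=\eta^{-1/(6Jd)}$, $\bar H_n=\max_{1\le k\le n}H_k$, and $\Omega=\{\bar H_n\le B\}$. Assumption 2 gives $\mathbb P(\Omega^c)=O(\eta^r)$ for every $r$.

Each predictive density lies between $\epsilon\max_if_k(\tau_i)$ and $\max_if_k(\tau_i)$. Since $c$ is surjective and $\delta$ is small, $|\Lambda_n(\vartheta)|\le C\sum_kH_k$. With Lemma 4(a), this bounds the $L^2$ norm of $\mathcal E_n(\eta)$ by $Cn$. The contribution of $\Omega^c$ is therefore $O(\eta)$.

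On $\Omega$, put $x=B\max_i\langle\delta_i\rangle$. By Lemma 1, $x\le CB\eta^{1/d}$, which is small. Taylor's formula gives $\mathcal D_k=\sum_{r=0}^{J+1}\mathcal D_{k,r}$, where $|\mathcal D_{k,r}|\le Cx^r$ and
$$\mathcal D_{k,r}=\sum_{|j|=r}h_k(a_k,j)D_{a_kj}\qquad(r\le J).$$

Replace $\mathcal D_k$ in $\zeta'_{t,k}$ by $\sum_ry^r\mathcal D_{k,r}$, with $y\in\mathbb C$. The result is a polynomial in $y$. Its terms of degree at most $J$ sum to $\zeta_{t,k}(K)$ at $y=1$. By Lemma 2, it is bounded by $C\rho^{k-t+1}$ on $|y|\le c_0/x$, for a small constant $c_0$. Cauchy's inequalities and (20) give
$$
|\zeta'-\zeta(K)|_*\le Cx^{J+1}\le C\eta^{2+1/(2d)},\qquad|\zeta(K)|_*^3\le CB^{3J}\eta^3\le C\eta^{2+1/(2d)}.
$$

*Step 3: expansion.* The linear term of $R_k/R_{k-1}$ at $\zeta(K)$ is $s_k^\circ(K)$. Write its quadratic term as $\mathsf q_k(K,K)$, with $\mathsf q_k$ symmetric and bilinear. By Lemma 5, on $\Omega$,
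$$
\Lambda_n(\vartheta)=\sum_{k=1}^n\big\{s_k^\circ(K)-\tfrac12s_k^\circ(K)^2+\mathsf q_k(K,K)\big\}+O(n\eta^{2+1/(2d)}+\eta).
$$

By (19), the solution $Z_k$ of (21) with weights $y\zeta(K)$ is a complete-data martingale under $\mathbb P^\circ$, for every $y$. Hence each coefficient $R_k^{(r)}$ of $R_k(y\zeta(K))=\sum_ry^rR_k^{(r)}$ is an $\mathcal F_k$-martingale. It follows that
$$\mathsf q_k(K,K)=R_k^{(2)}-R_{k-1}^{(2)}-R_{k-1}^{(1)}s_k^\circ(K)$$
is a martingale difference. By polarization, so is $\mathsf q_k(K,K')$.

For the basis arrays of Lemma 3, (20) gives $|\zeta(E^i)|_*\le Cl_i^J\rho_1^{-l_i}\bar H_n^J$. Expand $K$ in that basis, and use Lemma 5 and the orthogonality of martingale differences:
$$
\mathbb E^\circ\sup_{\|K\|\le C\eta}\Big|\sum_{k=1}^n\mathsf q_k(K,K)\Big|\le C\eta^2\sqrt n\,(\mathbb E^\circ\bar H_n^{4J})^{1/2}\Big\{\sum_il_i^J(\rho/\rho_1)^{l_i}\Big\}^2\le C\eta^2n^{3/5}\le C\eta^{1/5}.
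$$
By Lemma 4(a), replacing $s_k^\circ$ by $s_k$ costs $O(\eta)$ in expectation. This proves the bound for $n\le\eta^{-3}$.

*Step 4: larger samples.* Divide the sample into at most $Cn\eta^3$ blocks of length at most $\eta^{-3}$. By (2), restarting both likelihoods at a block boundary changes $\Lambda_n$ by at most $2\log(1/\epsilon)$. By stationarity,
$$\mathbb E\,\mathcal E_n(\eta)\le Cn\eta^3(\eta^{-3}\eta^{2+\nu}+1)\le Cn\eta^{2+\nu}.\qquad∎$$

**Proof of Proposition 3.** Consistency follows by subadditivity, as in Leroux (1992). If $\vartheta$ is not null, then $\Lambda_n(\vartheta)\to-\infty$ almost surely by Assumption 3. Since $\mathbb Ee^{\Lambda_n(\vartheta)}\le1/\epsilon$, also $\mathbb E\Lambda_n(\vartheta)\to-\infty$. By dominated convergence, there are $n_0$ and a neighborhood $U$ of $\vartheta$ with
$$\mathbb E\sup_U\Lambda_{n_0}+2\log(1/\epsilon)<0.$$
Cut the sample into blocks of length $n_0$, apply (2), and average over the $n_0$ offsets. The ergodic theorem gives $\sup_U\Lambda_n\to-\infty$ in probability.

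By compactness, the estimators in $\Theta_M$ and $\Theta_{M_0}$ approach their null sets. Hence $\hat\kappa=o_p(1)$ for suitable labelings.

Next let $\eta_i=2^{-i}\eta_0$. By Proposition 2, the sum
$$\sum_{i\ge0}\frac{\mathcal E_n(\eta_i)}{\eta_i^{\nu/2}(1+n\eta_i^2)}$$
has bounded expectation. Put $G_n(K)=n^{-1/2}\sum_{k=1}^ns_k(K)$. With Lemma 4(b), we obtain, uniformly over $|\kappa|\le\eta_0$,
$$
2\Lambda_n(\vartheta)=2G_n(\sqrt nK)-\mathcal I(\sqrt nK)+(1+n|\kappa|^2)\{O_p(1)|\kappa|^{\nu/2}+o_p(1)\}.\tag{13}
$$

There is $c_0>0$ such that $\mathcal I(K)\ge c_0|\kappa|^2$ on $\mathcal C_\epsilon$ and for all kernels with small $\kappa$. Otherwise, Proposition 1 would give a nonzero element of $\mathcal C_\epsilon$ with zero information. Also, $|G_n(K)|\le O_p(1)|\kappa|$ uniformly on these sets. The maximum of $\Lambda_n$ is nonnegative, so (13) gives $\hat\kappa=O_p(n^{-1/2})$.

By Proposition 1, a rescaled kernel $\sqrt nK$ in a bounded set is within $o(1)$ of $\mathcal C_\epsilon$. Conversely, bounded parts of $\mathcal C_\epsilon$ are uniformly approximated by rescaled kernels. The function $2G_n-\mathcal I$ has an $O_p(1)$ Lipschitz constant on bounded sets, and its maximizers over $\mathcal C_\epsilon$ are $O_p(1)$.

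The same statements hold for the $M_0$-regime model and $\mathcal T$. Therefore
$$LR_n=\Psi(G_n)+o_p(1),\tag{14}$$
where $\Psi(G)$ denotes the right side of (7). Each supremum in (7) equals the supremum of $G(K)_+^2/\mathcal I(K)$ over the compact unit sphere of the corresponding cone. Thus $\Psi$ is continuous, and Lemma 4(c) finishes the proof. ∎

**Proof of Proposition 4.** *The cone is larger than $\mathcal T$.* Split regime 1 into $M-M_0+1$ equiprobable copies. Let $e$ be supported on these copies, with mean zero and mean square one. For a small $\varrho\ne0$, take
$$Q_{ii'}=P^*_{ab}(1+\varrho e_ie_{i'})/|c^{-1}(b)|,\qquad a=c(i),\quad b=c(i').$$
Displace one coordinate of $\theta_i$, the intercept in the normal case, by $\sqrt t\,e_i$.

Here $V_aQD_b\Pi=0$ and $\Pi QD_b\mathbf 1=0$. A coordinate of length $l\ge2$ thus vanishes unless $j_1$ and $j_l$ are both nonzero. Hence $K=O(t)$, and one coordinate of length two equals $\varrho t$. The limit of $K/t$ is not in $\mathcal T$.

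*Translation by $\mathcal T$.* We claim that $\mathcal C_{\epsilon'}+\mathcal T\subset\mathcal C_\epsilon$ for $\epsilon<\epsilon'$. Let $K=\lim K(\vartheta_n,c)/t_n$, where the $\vartheta_n$ obey the bound $\epsilon'$. Passing to a subsequence, assume that they converge to a null parameter $\vartheta_\infty$. Let $\dot K\in\mathcal T$ correspond to $(\dot P,\dot\tau)$.

For any $\vartheta$ and small $t$, set
$$\hat Q_{ii'}=Q_{ii'}(1+t\dot P_{ab}/P^*_{ab}),\qquad a=c(i),\quad b=c(i').$$
Let $r$ and $y$ be the Perron eigenvalue and right eigenvector of $\hat Q$. Define $\vartheta^t$ by
$$Q^t_{ii'}=\hat Q_{ii'}y_{i'}/(ry_i),\qquad\tau_i^t=\tau_i+t\dot\tau_{c(i)}.$$
This map is smooth in $(t,\vartheta)$, and $\vartheta^0=\vartheta$.

Normalize the path measure $\pi_{x_{-l}}\prod_{k=-l+1}^l\hat Q_{x_{k-1}x_k}$ and let $l\to\infty$. By the Perron–Frobenius theorem, its finite-dimensional laws converge to those of the stationary $Q^t$-chain. At $\vartheta_\infty$, the image of this measure under $c$ is a Markov law with matrix $P^*+t\dot P$.

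Thus $\vartheta_\infty^t$ has the kernel of the $M_0$-regime model $(P^*+t\dot P,\tau^*+t\dot\tau)$. By smoothness, coordinatewise,
$$K(\vartheta_n^{t_n},c)=K(\vartheta_n,c)+t_n\dot K+o(t_n).$$
For large $n$, the parameter $\vartheta_n^{t_n}$ obeys the bound $\epsilon$. This proves the claim. If $M_0=1$, then $Q^t=Q$, and we may take $\epsilon'=\epsilon$.

*Exceptional values.* By the claim, $\epsilon$ is regular whenever
$$\kappa(\mathcal C_\epsilon)=\operatorname{cl}\bigcup_{\epsilon<\epsilon'<\bar\epsilon}\kappa(\mathcal C_{\epsilon'}).$$
If this equality fails, some rational ball meets $\kappa(\mathcal C_\epsilon)$ but no $\kappa(\mathcal C_{\epsilon'})$ with $\epsilon'>\epsilon$. Each ball can do this for at most one $\epsilon$. The set of failures is therefore countable. It is semialgebraic by the Tarski–Seidenberg theorem, so it is finite.

The case $M=M_0+1$ with $M_0\ge2$ follows from the descriptions of the cone proved next. ∎

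**Proof of Propositions 5 and 6.** It suffices to identify the cones. They are invariant under $\mathcal T$, so the limits then follow from (8).

*Step 1: the kernel.* Put
$$\bar p_{bj}=\sum_iV_{bi}p_j(\delta_i),\qquad\lambda_j=\sum_iV_{mi}e_ip_j(\delta_i),\qquad\tilde p_j=\sum_iV_{mi}e_i^2p_j(\delta_i).$$
At $j=0$ these equal $1,0,1$. For $j\ne0$ we have $\tilde p_j=O(|\delta|)$, and $\lambda_j$ is the coefficient of $z^j$ in $L_\lambda$ up to $O(|\delta||\lambda|)$.

Substituting (9) in (3) gives
$$K_{(a;bj)}=(P_{ab}/P^*_{ab})\bar p_{bj}+\mathbb I\{b=m\}u_a\lambda_j-\mathbb I\{j=0\}.\tag{15}$$
For $l\ge2$, the coordinate $K_w$ vanishes unless $a_1=\dots=a_{l-1}=m$. In that case,
$$
K_w=\Big(\frac{P_{a_0m}}{P^*_{a_0m}}\lambda_{j_1}+u_{a_0}\tilde p_{j_1}\Big)\Big\{\prod_{k=2}^{l-1}(v_m\lambda_{j_k}+\varrho\tilde p_{j_k})\Big\}\big(v_{a_l}\bar p_{a_lj_l}+\mathbb I\{a_l=m\}\varrho\lambda_{j_l}\big).\tag{16}
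$$

Take a sequence along which $K/t$ converges and $t\downarrow0$. We may assume that $c$ is fixed and that the parameters converge. By Lemma 1 and (15), $\delta\to0$, and the quantities $P-P^*$, $\bar\pi-\pi^*$ and $\bar p_{bj}$ for $1\le|j|\le J$ are all $O(t)$.

Equation (15) then gives $|u||\lambda|=O(t)$. Next use (16) with $l=2$, taking in turn $j_1=j_2=0$, then $j_1\ne0=j_2$, and then both nonzero. We obtain
$$|u||\lambda|+|u||v|+|\lambda||v|+|\varrho||\lambda|^2=O(t).\tag{17}$$
Consequently, each coordinate (16) agrees with that of $K^m(\varrho,u,v,\lambda)$ up to $o(t)$. So does the term $u_a\lambda_j$ in (15). This remains true if $\lambda$ is changed by $o(|\lambda|)$. It also remains true if $u$ is shifted by a constant of size $O(t|u|)$ so that (10) holds with $\pi^*$.

*Step 2: the range of $\varrho$.* At the limit, $u_mv_m=0$. In the basis $(D_m\mathbf 1,e)$, the block of $Q$ on the two copies is
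$$P^*_{mm}\begin{pmatrix}1&u_m\\v_m&\varrho\end{pmatrix}.$$
Its eigenvalues are $P^*_{mm}$ and $\varrho P^*_{mm}$. Lemma 2 gives $|\varrho|<1$, since $\Delta_{mm}e=\varrho e$.

A $2\times2$ matrix with entries at least $\epsilon$ has trace at least $2\epsilon$ and eigenvalue gap at least $2\epsilon$. Therefore the limit satisfies $|\varrho|\le1-2\epsilon/P^*_{mm}$. If $\varrho$ is outside this interval along the sequence, (17) gives $|\lambda|^2=O(t)$. Moving $\varrho$ to the nearest endpoint then costs $o(t)$ in each coordinate.

*Step 3: the terms $\bar p_{bj}$.* Let $\varsigma=\sum_iV_{mi}e_i^3$. The cumulant generating function of $e$ is
$$\psi(x)=x^2/2+\varsigma x^3/6+(\varsigma^2-2)x^4/24+\cdots,$$
and
$$\sum_j\bar p_{bj}z^j=\exp\{L_{\bar\delta_b}+\mathbb I\{b=m\}\psi(L_\lambda)\}.\tag{18}$$
For $1\le|j|\le J$, the coefficient of $z^j$ in the exponent is $\bar p_{bj}+O(t^2)$, and hence is $O(t)$. For $b\ne m$, this gives $\bar\delta_b=O(t)$. In particular, $\gamma-\gamma^*=O(t)$.

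In the non-normal and homoscedastic cases, $L_\lambda$ is linear in $z$. The coefficients of degree two for $b=m$ give $|\lambda|^2=O(t)$. Thus $\psi(L_\lambda)=L_\lambda^2/2+o(t)$, and $K/t\in\mathcal T+\mathcal Q_m+o(1)$ coordinatewise.

In the heteroscedastic case, we use the change of variable of Kasahara and Shimotsu (2015). Let $\tilde\lambda$ be $\lambda$ with $\lambda_\sigma$ replaced by $\tilde\lambda_\sigma=\lambda_\sigma+\varsigma\lambda_\mu^2/3$. Put
$$\lambda_\perp=(\lambda_\beta,\tilde\lambda_\sigma),\qquad\omega=|\lambda_\mu||\lambda_\perp|+|\lambda_\perp|^2+\lambda_\mu^4.$$
Direct expansion gives $\psi(x-\varsigma x^2/6)=x^2/2-(\varsigma^2+3)x^4/36+O(x^5)$. Every monomial in $\tilde\lambda$ of degree at least three, other than $\lambda_\mu^3$ and $\lambda_\mu^4$, is $o(\omega)$. Hence, coefficientwise,
$$\psi(L_\lambda)=\tfrac12L_{\tilde\lambda}^2-\tfrac{\varsigma^2+3}{36}\lambda_\mu^4z_\mu^4+o(\omega).$$

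The coefficients of $z_\beta z_\beta'$, $z_\mu z_\beta$, $z_\mu^3$ and $z_\mu^4$ show that
$$|\lambda_\beta|^2,\qquad|\lambda_\mu||\lambda_\perp|,\qquad\tilde\lambda_\sigma^2/8-(\varsigma^2+3)\lambda_\mu^4/36$$
are all $O(t)+o(\omega)$. Also, $\min(\tilde\lambda_\sigma^2,\lambda_\mu^4)\le\lambda_\mu^2|\tilde\lambda_\sigma|=o(\omega)$. It follows that $\omega=O(t)$.

If $\lambda_\mu^4/t\to0$, then $K/t\in\mathcal T+\mathcal Q_m+o(1)$ as before. Otherwise $\lambda_\mu^4\asymp t$ along a subsequence. Then $u,v,\lambda_\perp=O(t^{3/4})$ and $\varrho=O(t^{1/2})$. The term $\lambda_\mu^2z_\mu^2/2$ belongs to $\mathcal T$, and the other terms that are not $o(t)$ have the form (12). The limit therefore lies in the closed set $\mathcal T+\mathcal H_m$.

*Step 4: the converse inclusions.* Take $\alpha=\frac12$, $P=P^*+t\dot P$ and $\bar\delta_b=t\dot\tau_b$. For an element of $\mathcal Q_m$ with $\varrho$ interior, use $(\varrho,\sqrt tu,\sqrt tv,\sqrt t\lambda)$. For an element of $\mathcal H_m$ with $x_2>0$, use
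$$\lambda_\mu=(12x_2t)^{1/4},\qquad(\lambda_\sigma,\lambda_\beta)=t(2x_1,x_3)/\lambda_\mu,\qquad\varrho=tx_4/\lambda_\mu^2.$$
In the latter case, also multiply $(u,v)$ by $t/\lambda_\mu$ and subtract $\lambda_\mu^2$ from the variance coordinate of $\bar\delta_m$.

In both cases, recenter $u$ to satisfy (10). By Assumption 1(c), the matrix (9) has entries above $\epsilon$ for small $t$. Equations (15), (16) and (18) give the desired limit of $K/t$. The remaining points follow because $\mathcal C_\epsilon$ is closed. Coordinatewise and norm convergence agree on it by Proposition 1. ∎

**Proof of Corollary 1.** Fix an admissible $u\ne0$; by (10), it is nonconstant. The limits of $K^m(0,xu,v/x,\lambda/x)$ as $x\to\infty$ form a linear subspace of $\mathcal C_\epsilon$. This subspace has dimension $M_0-1+q$ and meets $\mathcal T$ only at zero.

By regularity and Assumption 4, $\tilde{\mathcal I}$ is positive definite on it. The supremum in (8) over this subspace is therefore $\chi^2_{M_0-1+q}$.

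Likewise, $\tilde{\mathcal I}$ is positive definite on the span of $\mathcal H_m$. The Gaussian projection on that span falls in $\mathcal H_m$ with probability $\frac12$, independently of its length. This gives the second bound. ∎

**Proof of Proposition 7.** By (13), $\Lambda_n(\vartheta_n)=G_n(K_1)-\mathcal I(K_1)/2+o_p(1)$. Lemma 4(c) and Le Cam's first lemma give mutual contiguity. Le Cam's third lemma gives $G_n\Rightarrow G+\mathcal I(\cdot,K_1)$ under $\mathbb P_{\vartheta_n}$. Apply (14). ∎

**Proof of Proposition 8.** Let $\dot K(h)\in\mathcal T$ be the derivative of the $M_0$-regime kernel in direction $h$. By (13), uniformly for bounded $h$,
$$\Lambda_n(\vartheta^*+h/\sqrt n)=G_n(\dot K(h))-\mathcal I(\dot K(h))/2+o_p(1).$$
Every subsequence has a further subsequence along which this expansion, (14), and $G_n\Rightarrow G$ all hold under $\mathbb P^\circ(\cdot\mid\mathcal F_0)$, for almost every realization of $\mathcal F_0$.

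Fix such a realization and let $h_n\to h$. By Le Cam's third lemma, the conditional law of $LR_n$ under $\vartheta^*+h_n/\sqrt n$ converges to the law of $\Psi(G+\mathcal I(\cdot,\dot K(h)))$. This shift does not change $\tilde G$. By (8), the limit is $F_\infty$.

The convergence is thus uniform over bounded $h$. After relabeling, $\sqrt n(\hat\vartheta_0-\vartheta^*)=O_p(1)$ by the proof of Proposition 3. Hence $F_n^*\Rightarrow F_\infty$ in probability. Contiguity transfers this to the local alternatives.

Since $\mathcal C_\epsilon\ne\mathcal T$, the variable (8) is the squared positive part of the supremum of a nonempty, centered, unit-variance Gaussian family. An almost surely finite supremum of this kind has no atoms (Chernozhukov et al., 2014, Theorem 2.1). Therefore $F_\infty$ is continuous on $(0,\infty)$ and $F_\infty(0)\le\frac12$. This gives uniform convergence on $[x_0,\infty)$.

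Finally, choose $x_0>0$ with $F_\infty(x_0)<1-\alpha$. The probability of rejecting with $LR_n\le x_0$ tends to zero. The rejection probability therefore tends to $\Pr\{F_\infty(LR_\infty)\ge1-\alpha\}=\alpha$. ∎

**Proof of Proposition 9.** *Assumption 3.* Under $\mathbb P_\vartheta$, the empirical laws of blocks of observations converge almost surely to their stationary laws. If $\mathbb P_\vartheta$ and $\mathbb P^\circ$ are not singular, these stationary laws agree.

In case (a), linear independence of products of densities then shows that $\vartheta$ is null. In case (b), $\mathbb E[Y_1\mid Y_0]-\gamma_1Y_0$ is bounded under the stationary law, while $Y_0$ is unbounded. Thus $\gamma_1=\gamma_1^*$, and case (a) applies to $Y_k-\gamma_1^*Y_{k-1}$.

*Assumption 4.* Suppose $K\in\mathcal C_\epsilon$ and $\mathcal I(K)=0$. Choose $\sqrt nK(\vartheta_n,c)\to K$, with $c$ fixed along a subsequence. Expansion (13) uses only Assumptions 1 and 2, and it gives $\Lambda_n(\vartheta_n)=o_p(1)$. Hence the total variation distance between $\mathbb P_{\vartheta_n}$ and $\mathbb P^\circ$ on $\mathcal F_n$ tends to zero.

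Let a statistic have bounded variance under both laws, and let $b_n$ be the difference of its means. The Cauchy–Schwarz inequality gives $|b_n|\le o(1)(1+|b_n|)$, so $b_n\to0$.

In case (a), choose bounded functions $\phi_{aj}$ dual to the functions $\partial^jf(\cdot\,;\tau_a^*)$, $|j|\le d$. They can be supported on a set where $H$ is bounded. Taylor's formula and Lemma 1 give
$$\int\phi_{aj}f(\cdot\,;\tau_i)=\mathbb I\{c(i)=a\}p_j(\delta_i)+o(n^{-1/2}).$$
For $\phi=\phi_{a_00}\otimes\phi_{a_1j_1}\otimes\cdots\otimes\phi_{a_lj_l}$, consider
$$n^{-1/2}\sum_{k=1}^{n-l}\phi(Y_k,\dots,Y_{k+l}).$$
Its variance is bounded because the hidden chains mix at a uniform geometric rate. It follows that $\bar\pi_{a_0}$ and $\bar\pi_{a_0}\mathsf m_w$ differ from their null values by $o(n^{-1/2})$. For words containing an index $|j|>d$, Lemma 1 gives this directly. By (4), $K=0$.

In case (b), use the same statistics with $U_k=Y_k-\gamma_1^*Y_{k-1}$ in place of $Y_k$. Take smooth, compactly supported functions dual to the $\mu$-derivatives of the normal densities. Under $\vartheta_n$,
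$$U_k=U_k^n+(\gamma_{1n}-\gamma_1^*)Y_{k-1},$$
where $U^n$ is a normal hidden Markov process. Lemma 1 gives $\gamma_{1n}-\gamma_1^*=O(n^{-1/2})$, and the moments of $Y_k$ are uniformly bounded. Expanding $\phi$ shows that the variances remain bounded and that
$$
\sqrt n\{\mathbb E_{\vartheta_n}\phi(U^n)-\mathbb E\phi(U)\}+\sqrt n(\gamma_{1n}-\gamma_1^*)\Gamma(\phi)\to0,\qquad\Gamma(\phi)=\sum_{r=0}^l\mathbb E[\partial_r\phi(U_0,\dots,U_l)Y_{r-1}].
$$

Since $M<2M_0$, some regime $a$ is unsplit, and its intercept error is $O(n^{-1/2})$. Take $\phi=\phi_{a1}\otimes\phi_{a0}\otimes\phi_{a1}$. The first term then tends to zero.

The conditional mean of $\phi_{a1}(U_k)$ given the regimes is zero. So only $r=2$, and only the summand $\gamma_1^*U_0$ of $Y_1$, contribute to $\Gamma(\phi)$. Integration by parts gives
$$\Gamma(\phi)=\gamma_1^*(\sigma_a^*)^2\pi_a^*(P^*_{aa})^2\ne0.$$
Hence $\gamma_{1n}-\gamma_1^*=o(n^{-1/2})$. Moments involving that coordinate are therefore $o(n^{-1/2})$, and the argument for (a) handles the rest. ∎

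### 10.2 Auxiliary results

#### 10.2.1 Bounds on the parameters and on matrix products

**Lemma 1.** *With $\bar p_{bj}=V_bD_{bj}\mathbf 1$,*
$$|\bar\pi-\pi^*|+\max_{b,\,1\le|j|\le J}|\bar p_{bj}|+\max_i\langle\delta_i\rangle^d\le C\max_{|w|=1}|K_w|.$$

*Proof.* The matrix with entries $P^*_{ab}(1+K_{(a;b0)})$ is stochastic and has stationary vector $\bar\pi$. This bounds the first term. The identity $\pi Q=\pi$ gives $\sum_a\bar\pi_a\mathsf b_{(a;bj)}=\bar\pi_b\bar p_{bj}$, which bounds the second.

Suppose $\bar p_{bj}=0$ for $1\le|j|\le d$. We show that $\delta_i=0$ on $c^{-1}(b)$. In the non-normal case, the terms of degree two give $\sum_iV_{bi}|\delta_i|^2=0$.

In the normal case, the choice of $d$ gives $\sum_iV_{bi}\exp L_{\delta_i}(z)\equiv1$. Each $L_{\delta_i}$ is then bounded above. So it is either zero or tends to $-\infty$ as $z_\mu\to\infty$. Taking this limit shows that all of them are zero.

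The weights satisfy $V_{bi}\ge\epsilon$ on $c^{-1}(b)$. Put $x=\max_{c(i)=b}\langle\delta_i\rangle$. If $x>0$, compactness and homogeneity give
$$\max_{1\le|j|\le d}|\bar p_{bj}|/x^{|j|}\ge c_0>0.$$
Since $x$ is bounded, the third bound follows. ∎

The next proof uses the observability decomposition of linear systems theory.

**Lemma 2.** *There are $\rho\in(0,1)$, $r_0>0$ and $C$ with the following property. Suppose $K(\vartheta,c)=0$, and put $\Delta_{ab}=\Pi D_aQD_b/P^*_{ab}$. For any path $a_0,\dots,a_l$ and any complex matrices with $|\tilde\Delta_k-\Delta_{a_{k-1}a_k}|\le r_0$,*
$$|\tilde\Delta_1\cdots\tilde\Delta_l|\le C\rho^l.$$

*Proof.* Put $T_{ab}=D_aQD_b/P^*_{ab}$. Write $T_{\mathbf a}$ and $\Delta_{\mathbf a}$ for products along a path $\mathbf a$, with $T_{\mathbf a}=D_{a_0}$ for a path of length zero. Since the kernel vanishes, $V_{a_0}T_{\mathbf a}\mathbf 1=1$. In particular, the entries of $T_{\mathbf a}\mathbf 1$ are at most $1/\epsilon$.

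The normalized rows of $T_{\mathbf a}$ are the laws of $X_l$ given $X_0$ and the labels. Given the labels, $X$ is an inhomogeneous chain whose transitions have the form $Q_{ii'}y_{i'}/(Qy)_i$ with $y\ge0$. These are at least $\epsilon y_{i'}/\sum_ry_r$. Doeblin's argument gives
$$T_{\mathbf a}=(T_{\mathbf a}\mathbf 1)(V_{a_0}T_{\mathbf a})+O((1-\epsilon)^l).\tag{$*$}$$

Let $\mathcal V_a=\{x=D_ax:V_ax=0\}$. Let $\mathcal N_a\subset\mathcal V_a$ consist of the $x$ with $V_{a_0}T_{\mathbf a}x=0$ for every path ending at $a$. Then
$$T_{ab}\mathcal N_b\subset\mathcal N_a,\qquad T_{ab}\mathbf 1-D_a\mathbf 1\in\mathcal N_a.$$
On $\mathcal N_{a_l}$ we have $\Delta_{\mathbf a}=T_{\mathbf a}$. By $(*)$, this restriction has norm $O((1-\epsilon)^l)$.

For $x\in\mathcal V_{a_l}$, induction shows that $\Delta_{\mathbf a}x-T_{\mathbf a}x\in\mathcal N_{a_0}+\mathbb RD_{a_0}\mathbf 1$. Apply $\Pi$, and use $(*)$ together with $\Pi T_{\mathbf a}\mathbf 1\in\mathcal N_{a_0}$. This gives
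$$\operatorname{dist}(\Delta_{\mathbf a}x,\mathcal N_{a_0})\le C(1-\epsilon)^l|x|.$$

Thus the maps $\Delta_{ab}:\mathcal V_b\to\mathcal V_a$ are block triangular with respect to the spaces $\mathcal N_a$ and their orthogonal complements. Products of either diagonal block decay as $(1-\epsilon)^l$. The off-diagonal block of a product is a sum of $l$ terms of that size.

The range of $\Delta_{ab}$ lies in $\mathcal V_a$, so $|\Delta_{\mathbf a}|\le Cl(1-\epsilon)^l$ on the whole space. The constant is uniform over pairs with zero kernel. Choose $l_0$ that makes this bound at most $\frac14$. Then choose $r_0$ so that perturbed products of length $l_0$ have norm at most $\frac12$. The result holds with $\rho=2^{-1/l_0}$. ∎

#### 10.2.2 The generalized score

**Lemma 3.** *There are arrays $E^i\in\mathbb K$, each supported on words of a single length $l_i$ and with entries bounded by one, such that $\#\{i:l_i=l\}$ grows at most polynomially in $l$. Every $K\in\mathbb K$ has a coordinatewise expansion $K=\sum_ix_iE^i$, linear in $K$, with $|x_i|\le\rho^{l_i}\|K\|$.*

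*Proof.* For each labeling, the length-$l$ part of (3) is a vector-valued polynomial of degree at most $2l+J$ in a fixed number of variables. Its values lie in the span of its coefficient vectors. Hence $\dim\mathbb K_l$ grows at most polynomially.

In each $\mathbb K_l$, choose an Auerbach basis for the maximum norm, that is, a basis whose vectors and coordinate functionals all have norm one. ∎

Fix $\rho_1\in(\rho,1)$. Since $Q\mathbf 1=\mathbf 1$ and $\Pi\mathbf 1=0$, every kernel satisfies $\sum_bP^*_{a_{l-1}b}K_{(a_0;\dots,b0)}=0$. By linearity, so does every $K\in\mathbb K$. With Assumption 2(c), this gives
$$\mathbb E[\zeta_{t,k}(K)\mid\mathcal F_{k-1},(A_r)_{r<k}]=0,\tag{19}$$
and likewise under $\mathbb P^\circ$ for $t\ge1$.

Put $l=k-t+1$. There are at most $Cl^J$ sequences of multi-indices in (6). Writing $|\cdot|_\infty$ for the maximum over regime paths, we obtain
$$|\zeta_{t,k}(K)|_\infty\le Cl^J\max_{t\le r\le k}H_r^J\ \max_{|w|=l}|K_w|.\tag{20}$$
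Define $s_k^\circ(K)$ as in (6), with $\mathbb E^\circ$ in place of $\mathbb E$ and with the sum restricted to $t\ge1$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold.*

*(a) $\sup_{\|K\|\le1}|s_k(K)|$ has all moments, and $\sup_{\|K\|\le1}|s_k(K)-s_k^\circ(K)|$ decays geometrically in $k$ in every $L^p$, $p<\infty$.*

*(b) $\sup_{\|K\|\le1}|G_n(K)|=O_p(1)$, and $\sup_{\|K\|\le1}|n^{-1}\sum_{k=1}^ns_k(K)^2-\mathcal I(K)|=o_p(1)$.*

*(c) Under $\mathbb P$, $G_n\Rightarrow G$ in the uniform norm on any compact subset of $\mathbb K$. Under $\mathbb P^\circ$, this convergence holds conditionally on $\mathcal F_0$, in probability.*

*Proof.* We use the forgetting argument of Douc et al. (2004). Given $\mathcal F_k$, the regimes form a Markov chain. Its backward transition from $A_t=a$ to $A_{t-1}=a'$ is proportional to $\mathbb P(A_{t-1}=a'\mid\mathcal F_{t-1})P^*_{a'a}$. This transition does not depend on $k\ge t$, and it contracts total variation by $1-\epsilon$. The same is true under $\mathbb P^\circ$.

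The forward transitions after time zero also contract by $1-\epsilon$, and they agree under $\mathbb P$ and $\mathbb P^\circ$.

The summand $(t,r)$ of $s_k$ or $s_k^\circ$ is therefore bounded by $C|\zeta_{t,r}|_\infty(1-\epsilon)^{k-r}$; for $r=k$, use (19). Moreover,
$$|s_k(K)-s_k^\circ(K)|\le C\sum_{t\le r\le k}|\zeta_{t,r}(K)|_\infty(1-\epsilon)^{\max(k-r,\,t)}.$$
By (20), the $L^p$ norm of $\sup_{\|K\|\le1}|\zeta_{t,r}(K)|_\infty$ is at most $C_p\rho_1^{r-t}$. Since $(k-r)+(r-t)+t=k$, part (a) follows. The same bounds give $\|s_0(E^i)\|_{L^2}\le Cl_i^{J+1}$.

By Lemma 3,
$$\sup_{\|K\|\le1}|G_n(K)|\le\sum_i\rho^{l_i}|G_n(E^i)|.$$
The expectation of this series is bounded, and its tails are small uniformly in $n$. The second supremum in (b) is at most
$$\sum_{i,i'}\rho^{l_i+l_{i'}}\Big|n^{-1}\sum_{k=1}^ns_k(E^i)s_k(E^{i'})-\mathcal I(E^i,E^{i'})\Big|.$$
This tends to zero in $L^1$ by the ergodic theorem and dominated convergence.

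The series $G(K)=\sum_ix_iG(E^i)$ defines a continuous version of $G$. The tail bound reduces (c) to finite-dimensional convergence. Under $\mathbb P$, this is the central limit theorem for stationary ergodic martingale differences.

Under $\mathbb P^\circ(\cdot\mid\mathcal F_0)$, the $s_k^\circ(K)$ are martingale differences. Parts (a) and (b) give
$$n^{-1}\sum_{k=1}^ns_k^\circ(K)^2\xrightarrow{p}\mathcal I(K),\qquad n^{-1}\mathbb E^\circ\max_{1\le k\le n}s_k^\circ(K)^2\to0.$$
Every subsequence has a further subsequence along which both statements hold conditionally, almost surely. These conditions imply the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). Part (a) lets us replace $s_k^\circ$ by $s_k$. ∎

#### 10.2.3 A perturbation bound for the likelihood recursion

Fix the observations. Let $\zeta_{t,k}$, $1\le t\le k\le n$, be arbitrary complex functions of $(A_{t-1},\dots,A_k)$. Put $|\zeta|_*=\max_{t\le k}\rho_1^{-(k-t+1)}|\zeta_{t,k}|_\infty$, and define
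$$Z_0=1,\qquad Z_k=Z_{k-1}+\sum_{t=1}^kZ_{t-1}\zeta_{t,k},\qquad R_k(\zeta)=\mathbb E^\circ[Z_k\mid\mathcal F_k].\tag{21}$$
The induction below is of the kind used to exclude zeros of partition functions in cluster expansions.

**Lemma 5.** *There is $r_1>0$, depending only on $\epsilon$ and $\rho_1$, such that $R_k\ne0$ and $|R_k/R_{k-1}-1|\le\frac12$ whenever $|\zeta|_*\le2r_1$. Let $\mathsf s_k$ and $\mathsf q_k$ be the linear and symmetric bilinear terms in the expansion of $R_k/R_{k-1}$ at zero. Then $|\mathsf q_k(\zeta,\zeta')|\le C|\zeta|_*|\zeta'|_*$. For $|\zeta|_*,|\zeta'|_*\le r_1$,*
$$
\Big|\log\frac{R_k(\zeta')}{R_{k-1}(\zeta')}-\mathsf s_k(\zeta)+\tfrac12\mathsf s_k(\zeta)^2-\mathsf q_k(\zeta,\zeta)\Big|\le C(|\zeta|_*^3+|\zeta'-\zeta|_*).
$$

*Proof.* Let $y_k(a)=\mathbb E^\circ[Z_k\mid\mathcal F_k,A_k=a]$, and let $\operatorname{osc}(y_k)$ be the diameter of its range. The number $R_k$ is a convex combination of the values $y_k(a)$.

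Let $\mathsf B_k$ be the backward transition under $\mathbb P^\circ$ from the proof of Lemma 4. The Markov property gives $y_k=\mathsf B_ky_{k-1}+g_k$, where
$$g_k(a)=\sum_{t=1}^k\mathbb E^\circ[y_{t-1}(A_{t-1})\zeta_{t,k}\mid\mathcal F_k,A_k=a].$$

Choose $0<\omega\le\epsilon/4$ with $1-2\omega>\rho_1$. We show by induction that
$$|R_k-R_{k-1}|\le2\omega|R_{k-1}|,\qquad\operatorname{osc}(y_k)\le\omega|R_k|.$$
Initially, $y_0\equiv R_0=1$. If the bounds hold before time $k$, then
$$|g_k|_\infty\le2|\zeta|_*|R_{k-1}|\sum_{r\ge0}\Big(\frac{\rho_1}{1-2\omega}\Big)^r\le\frac{\epsilon\omega}4|R_{k-1}|,$$
provided $r_1$ is small. Therefore
$$|R_k-R_{k-1}|\le\operatorname{osc}(y_{k-1})+|g_k|_\infty\le2\omega|R_{k-1}|,$$
and
$$\operatorname{osc}(y_k)\le(1-\epsilon)\operatorname{osc}(y_{k-1})+2|g_k|_\infty\le(1-\epsilon/2)\omega|R_{k-1}|\le\omega|R_k|.$$
This completes the induction.

The ratio $R_k/R_{k-1}$ and its principal logarithm are thus holomorphic and uniformly bounded on the ball of radius $2r_1$. Cauchy's inequalities along complex lines, together with polarization, give the remaining bounds. ∎
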